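# ORDER-PRESERVING RANK MODIFICATIONS OF POSITIVE DEFINITE MATRICES WITH A CHARACTERIZATION OF SECANT UPDATES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chu, Funderlic and Golub write the BFGS update as $H-M+P$, a rank reduction followed by a rank restoration. This paper lets the positive semi-definite matrices $M$ and $P$, of ranks at most $q$ and $p$, depend on the $n\times n$ positive definite matrix $H$ in an arbitrary way, and asks when the resulting rule preserves the Löwner order. The question is answered for continuous rules with positive semi-definite values when $p+q\le n-2$. Every such rule dominates the Wedderburn reduction along a fixed matrix $S$, and changes $H$ only within the range of $[HS,Y]$ for a fixed $Y$. These rules are given by one explicit formula and its limits. The bound $n-2$ is sharp. As an application, for $n\ge4$, every continuous, order-preserving secant update of rank at most two with positive semi-definite values belongs to the convex Broyden class. BFGS is the least such update and DFP is the greatest. The corresponding result for $m$ secant equations and rank at most $2m$ holds when $n\ge 2m+2$.

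**Key words.** Wedderburn rank reduction, rank restoration, Löwner order, BFGS update, DFP update, Broyden class

**AMS subject classifications.** 15A86, 15A45, 90C53

## 1. Introduction.

A secant method for minimizing a function of $n$ variables keeps a positive definite approximation $H$ of the Hessian and corrects it from observed data. Collect $m$ steps in the columns of $S$ and the corresponding gradient differences in those of $Y$. Suppose that $\Lambda:=Y^TS$ is symmetric positive definite. Two standard solutions of the secant equation $\Phi(H)S=Y$ are the BFGS update

$$\Phi_B(H):=R_S(H)+Y\Lambda^{-1}Y^T,\qquad R_S(H):=H-HS(S^THS)^{-1}S^TH, \tag{1}$$

and the DFP update

$$\Phi_D(H):=(I-Y\Lambda^{-1}S^T)H(I-S\Lambda^{-1}Y^T)+Y\Lambda^{-1}Y^T. \tag{2}$$

Chu, Funderlic and Golub [5] identified $R_S$ as the general symmetric form of Wedderburn's rank reduction, and determined which terms of the same rank restore positive definiteness afterwards. Their results concern one matrix $H$ at a time. An update, however, is a rule that applies to every $H$. With the data held fixed, both (1) and (2) are *order-preserving* rules:

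$$H\preceq H'\quad\Longrightarrow\quad\Phi(H)\preceq\Phi(H'). \tag{3}$$

Here $H\preceq H'$ means that $H'-H$ is positive semi-definite. Under (3), bounds on a matrix can be carried through an update by updating the bounds. We ask which rules

$$\Phi(H)=H-M(H)+P(H),\qquad M,P\succeq0,\quad \operatorname{rank}M\le q,\quad \operatorname{rank}P\le p, \tag{4}$$

have this property.

No update vectors appear in (4). The directions of $M$ and $P$ could be eigenvectors of $H$, or any other functions of it. Our main theme is that (3) removes this freedom. If $\Phi$ is continuous with positive semi-definite values and $p+q\le n-2$, then there are *fixed* matrices $S$ and $Y$ such that, wherever $[HS,Y]$ has full column rank, $\Phi$ is given by

$$\Phi_T(H):=H-\begin{bmatrix}HS&Y\end{bmatrix}\begin{bmatrix}S^THS+T_{11}(H)&T_{12}(H)\\T_{12}(H)^T&T_{22}(H)\end{bmatrix}^{-1}\begin{bmatrix}S^TH\\Y^T\end{bmatrix} \tag{5}$$

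or by a limit of such formulas. The small symmetric matrix $T(H)$ is itself order-preserving, with $T_{11}\succeq0\succeq T_{22}$. The positive definite updates of [5] have $T_{11}=0$ and $T_{12}=0$. The product form $(I+ys^T)H(I+ys^T)^T$ of Brodlie, Gourlay and Greenstadt [3] has $T_{11}=T_{22}=0$ and $T_{12}=-1$.

That $R_S$ preserves order is classical, since it is a shorted operator [1]. General classification theorems for order-preserving maps use hypotheses that are not available here. Mori and Šemrl [9] show that maps on domains of Hermitian matrices which preserve order in *both* directions are linear fractional, up to transposition. They also point out that one direction alone does not give this conclusion, even for continuous bijections. Their hypothesis implies injectivity and so excludes every secant update. Pascoe and Tully-Doyle [10] need only one direction, but treat free functions, which are defined in all dimensions at once. We work in one dimension $n$ with one direction, and the structure comes from the rank condition.

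In optimization, BFGS and DFP are usually singled out by least-change or other variational principles [6, 8]. The convex class between them is distinguished within the Broyden family by Fletcher's eigenvalue monotonicity [7], and related order bounds underlie the convergence rates of Rodomanov and Nesterov [12]. The characterization given here assumes neither a measure of change, nor a family of formulas, nor invariance under a change of variables.

In §2 we collect the tools. In §3 we first prove a local representation theorem, then pass to the whole positive definite cone, and finally apply the results to secant updates. We summarize in §4.

## 2. Preliminaries.

All matrices are real. We write $\mathrm{Sym}_n$ for the symmetric matrices of order $n$ and $\mathcal C$ for the positive definite ones, and $H\prec H'$ means $H'-H\in\mathcal C$. The numbers of positive and negative eigenvalues of $A$ are $\pi(A)$ and $\nu(A)$, and the pair $(\pi,\nu)$ is its *inertia*. The line segment from $H$ to $H'$ is $\overline{HH'}$.

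A *ball* is an open ball in the spectral norm. If a ball contains $H$ and $H'$, it contains every $Z$ with $H\preceq Z\preceq H'$. A map is *locally order-preserving* if (3) holds on a ball about each point. Such a map is nondecreasing along every increasing segment in its domain. We also recall that inversion reverses order on any convex set of nonsingular symmetric matrices, as one sees by differentiating along segments.

We begin with the rank-one case of the rank reduction theorem [5, Theorem 3.1], which is also a form of the Cauchy–Schwarz inequality.

**LEMMA 2.1.** *If $X\succeq0$, $g=Xx$ and $g^Tx>0$, then $gg^T/(g^Tx)\preceq X$.*

The next result, from [4], allows us to avoid any smoothness assumption.

**LEMMA 2.2.** (Chabrillac and Crouzeix) *A real function on an open box in $R^N$ that is nondecreasing in each variable is Fréchet differentiable almost everywhere.*

Apply this to the functions $H\mapsto x^T\Phi(H)x$, in a basis of $\mathrm{Sym}_n$ consisting of positive semi-definite matrices. It follows that every locally order-preserving map is differentiable almost everywhere.

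**LEMMA 2.3.** (Kernel Lemma) *If $A\preceq B$ and $\pi(B)\le\pi(A)$, then $\ker A\subseteq\ker B$.*

*Proof.* Suppose $Ax=0$ and $Bx\ne0$. Then $x^TBx=x^T(B-A)x>0$. Let $A$ be positive definite on a subspace $\mathcal V$ of dimension $\pi(A)$. For nonzero $v\in\mathcal V$ and any scalar $c$,
$$(v+cx)^TB(v+cx)\ge v^TAv>0.$$
Thus $B$ is positive definite on $\mathcal V\oplus\operatorname{span}x$, a contradiction. □

**LEMMA 2.4.** *Let $L:\mathrm{Sym}_n\to\mathrm{Sym}_n$ be linear and order-preserving, and let $\mathcal N$ be a nonzero subspace of $R^n$. Suppose $x^TL(X)x=x^TXx$ for all $x\in\mathcal N$ and all $X$. Then there is a matrix $J$ with range in $\mathcal N^\perp$ such that*
$$(L(X)-X)x=JXx\qquad(x\in\mathcal N,\ X\in \mathrm{Sym}_n).$$

*Proof.* If $x\in\mathcal N$ and $v^Tx=0$, then $x^TL(vv^T)x=0$, and so $L(vv^T)x=0$ by semi-definiteness. For fixed nonzero $x\in\mathcal N$, the entries of $L(vv^T)x$ are therefore quadratic forms in $v$ divisible by $v^Tx$. Hence $L(vv^T)x=(v^Tx)V_xv$ for some matrix $V_x$.

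For nonzero $x,x'\in\mathcal N$, the vector $(v^Tx')x-(v^Tx)x'$ lies in $\mathcal N$ and is orthogonal to $v$. Thus $(v^Tx)(v^Tx')(V_x-V_{x'})v=0$ for all $v$, and $V_x=V$ does not depend on $x$. By linearity $L(X)x=VXx$. The hypothesis gives $(v^Tx)(x^TVv)=(v^Tx)^2$, so $x^TV=x^T$. Take $J=V-I$. □

Update vectors will arise as a subspace $W$ of pairs $(s,y)\in R^n\times R^n$. Put
$$W[H]:=\{Hs-y:(s,y)\in W\}.$$
We use the standard properties of dimension for semialgebraic sets [2, §2.8].

**LEMMA 2.5.** (General Position Lemma)

1. *For every $W$ there is a semialgebraic set $D(W)\subset\mathrm{Sym}_n$ of codimension at least two outside which $\dim W[H]\ge\min(\dim W,n-1)$. If $\dim W\le n-1$, we may and do take $D(W)=\{H:\dim W[H]<\dim W\}$.*
2. *If $\dim W\le n-2$ and $W'[H]\subseteq W[H]$ for all $H$ in a nonempty open set, then $W'\subseteq W$.*
3. *If $D$ is a countable union of sets $D(W)$ and $H\notin D$, then $\overline{HH'}$ misses $D$ for almost every $H'$.*

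*Proof.* Let $1\le k=\dim W\le n-1$. If $\dim W[H]<k$, then $Hs=y$ for some $(s,y)\in W$ with $s\neq0$. For each line in $W$ these are $n$ independent conditions on $H$, and the lines form a family of dimension $k-1$. The codimension is therefore at least $n-k+1\ge2$. If $k\ge n$, use any subspace of $W$ of dimension $n-1$. The case $k=0$ is trivial.

If the second assertion failed, we could enlarge $W$ by one vector of $W'$ without enlarging $W[H]$ on an open set. This contradicts the first assertion.

In the third assertion, an exceptional $H'$ has the form $H+t(Z-H)$ with $Z\in D$ and $t\ge1$. Such matrices form a countable union of semialgebraic sets of positive codimension. □

## 3. Main Results.

Throughout this section
$$\Delta(H):=\Phi(H)-H,\qquad \mathcal N(H):=\ker\Delta(H).$$
Condition (4) says exactly that $\pi(\Delta)\le p$ and $\nu(\Delta)\le q$. Our first result is the key step. It shows that the derivative at one point gives exact information about $\Delta$ on an open set.

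**LEMMA 3.1.** (Fixed Vector Lemma) *Suppose that near $H_*$ the map $\Phi$ is continuous and order-preserving, $\pi(\Delta)$ is constant, and $\operatorname{rank}\Delta\le n-2$. Then every sufficiently small ball $\mathcal B$ about $H_*$ has the following property. If $\Phi$ is differentiable at $H_0\in\mathcal B$ and $\Delta$ has constant rank $k$ near $H_0$, then there is a subspace $W$ of dimension $k$ such that*
$$W[H]\subseteq\operatorname{range}\Delta(H)\qquad\text{for all }H\in\mathcal B\text{ with }H\prec H_0 .$$

*Proof.* Take $\mathcal B$ so small that the positive eigenvalues of $\Delta$ on $\mathcal B$ exceed the diameter of $\mathcal B$. For $H\preceq H'$ in $\mathcal B$, the matrix
$$A:=\Phi(H)-H'=\Delta(H)-(H'-H)$$
satisfies $A\preceq\Delta(H')$. By Weyl's inequality, $\pi(A)\ge\pi(\Delta(H))=\pi(\Delta(H'))$. Lemma 2.3 now shows that, within $\mathcal B$,

$$x\in\mathcal N(H),\quad H\preceq H',\quad H'x=Hx\quad\Longrightarrow\quad x\in\mathcal N(H'). \tag{6}$$

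We may assume $k\ge1$. Write $\Delta(H_0)=U_0KU_0^T$ with $U_0$ of size $n\times k$ and $K$ nonsingular. Partition $\Delta(H_0+tX)$ according to $\operatorname{range}U_0\oplus\mathcal N(H_0)$. Since its rank is $k$, its blocks satisfy $\Delta_{22}=\Delta_{21}\Delta_{11}^{-1}\Delta_{12}=O(t^2)$. The derivative of $\Phi$ at $H_0$ therefore satisfies the hypotheses of Lemma 2.4. The resulting $J$ can be written $U_0K\hat S^T$ with $\hat S$ of size $n\times k$. Thus the derivative $\Delta'$ of $\Delta$ at $H_0$ obeys

$$\Delta'(X)x_0=U_0K\hat S^TXx_0\qquad(x_0\in\mathcal N(H_0)). \tag{7}$$

Put $\hat Y:=H_0\hat S-U_0$ and $W:=\{(\hat Sc,\hat Yc):c\in R^k\}$. Since $U_0$ has rank $k$, we have $\dim W=k$.

Let $H\prec H_0$ lie in $\mathcal B$, and let $0\ne x\in\mathcal N(H)$. Define
$$g:=(H_0-H)x,\qquad H_1:=H_0-\frac{gg^T}{g^Tx}.$$
Then $H\preceq H_1\preceq H_0$ by Lemma 2.1, and $H_1x=Hx$. By (6), $x\in\mathcal N(H_1)$. Because $\dim\mathcal N(H_1)\ge2$, there is a nonzero $x_0\in\mathcal N(H_1)$ with $g^Tx_0=0$. Then $H_0x_0=H_1x_0$, and (6) gives $x_0\in\mathcal N(H_0)$.

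For small $\varepsilon$ put $x_\varepsilon:=x_0+\varepsilon x\in\mathcal N(H_1)$ and $H_\varepsilon:=H_0+\varepsilon Z_\varepsilon$, where
$$Z_\varepsilon:=-\frac{gx_\varepsilon^T+x_\varepsilon g^T}{x_\varepsilon^Tx_\varepsilon}+\frac{(g^Tx_\varepsilon)\,x_\varepsilon x_\varepsilon^T}{(x_\varepsilon^Tx_\varepsilon)^2}.$$
This is Powell's symmetric correction [11]. It satisfies $Z_\varepsilon x_\varepsilon=-g$, and its quadratic form vanishes on $x_\varepsilon^\perp$. Hence
$$H_\varepsilon-H_1=\frac{gg^T}{g^Tx}+\varepsilon Z_\varepsilon$$
annihilates $x_\varepsilon$ and is nonnegative on $x_\varepsilon^\perp$, so it is positive semi-definite. A third use of (6) gives $\Delta(H_\varepsilon)x_\varepsilon=0$.

Differentiate this equation at $\varepsilon=0$ and use (7):
$$0=\Delta(H_0)x+\Delta'(Z_0)x_0=U_0K(U_0^Tx-\hat S^Tg)=U_0K(H\hat S-\hat Y)^Tx .$$
Thus $W[H]$ is orthogonal to $\mathcal N(H)$, as asserted. □

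For modifications of constant rank we can now give a complete answer. It requires no definiteness.

**THEOREM 3.2.** (Local Representation Theorem) *Let $\Omega\subseteq\mathrm{Sym}_n$ be open and connected. Let $\Phi:\Omega\to\mathrm{Sym}_n$ be continuous, with $\operatorname{rank}\Delta=k$ throughout $\Omega$ and $1\le k\le n-2$. Then $\Phi$ is locally order-preserving if and only if*

$$\Phi(H)=H-UE^{-1}U^T,\qquad U=H\hat S-\hat Y,\qquad E=\hat S^TH\hat S+T(H), \tag{8}$$

*for constant $n\times k$ matrices $\hat S,\hat Y$ and a continuous, locally order-preserving $T:\Omega\to\mathrm{Sym}_k$. The subspace $W=\{(\hat Sc,\hat Yc):c\in R^k\}$ is unique.*

*Proof.* Suppose $\Phi$ is locally order-preserving. The inertia of $\Delta$ is constant by continuity. Given $H_*$, apply Lemma 3.1 with a point of differentiability $H_0\succ H_*$. We obtain a $k$-dimensional $W$ with $W[H]\subseteq\operatorname{range}\Delta(H)$ near $H_*$.

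This inclusion is an equality. Otherwise $Hs=y$ for some $(s,y)\in W$ with $s\ne0$. Then $Xs\in\operatorname{range}\Delta(H+tX)$ for every symmetric $X$ and all small $t\ne0$. At constant rank the range varies continuously, so $\operatorname{range}\Delta(H)$ would contain every vector $Xs$, which is impossible.

By Lemma 2.5(2), $W$ is locally unique, and hence it is the same throughout $\Omega$. A basis of $W$ gives (8) with a continuous $T$. It remains to show that, given (8), $\Phi$ is locally order-preserving exactly when $T$ is.

Work in a small ball and let $H'=H+vv^T$. Denote values at $H'$ by primes, and put
$$w:=\hat S^Tv,\qquad \tilde E:=E+ww^T,\qquad \delta:=1+w^TE^{-1}w,\qquad z:=v-UE^{-1}w .$$
Then $U'=U+vw^T$ and $E'-\tilde E=T(H')-T(H)$. The Sherman–Morrison formula gives $H'-U'\tilde E^{-1}U'^T=\Phi(H)+zz^T/\delta$, so that

$$\Phi(H')-\Phi(H)=\delta^{-1}zz^T+U'\left(\tilde E^{-1}-E'^{-1}\right)U'^T. \tag{9}$$

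If the ball is small enough, then $\delta>0$, and $\tilde E^{-1}\succeq E'^{-1}$ is equivalent to $T(H')\succeq T(H)$. The latter inequality therefore implies $\Phi(H')\succeq\Phi(H)$.

Conversely, $z=\delta v-U'E^{-1}w$. If $v\notin\operatorname{range}U'$, then $[z,U']$ has full column rank, and (9) is positive semi-definite only if $T(H')\succeq T(H)$. For fixed $H'$ such $v$ are dense, and continuity covers the others.

Finally, any two ordered matrices in the ball are joined by finitely many rank-one increments within the ball. □

The rank of $\Delta$ need not be constant, even for BFGS. To handle changes of rank, assume in the next two lemmas that $\Phi$ is continuous and order-preserving on a convex open set, with $\operatorname{rank}\Delta\le n-2$.

Call $H$ *regular* if $\operatorname{rank}\Delta$ is constant near $H$. Since rank is lower semicontinuous, the regular points form a dense open set. Its countably many components will be called *cells*. On a cell $\alpha$, the matrix $\Delta$ has a constant inertia $(p_\alpha,q_\alpha)$, and Theorem 3.2 supplies a subspace $W_\alpha$ of dimension $p_\alpha+q_\alpha$. If the rank is zero, $W_\alpha=\{0\}$. The *type* of a point of $\alpha$ is the pair $(p_\alpha,-q_\alpha)$, and types are ordered lexicographically. Let
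$$D:=\bigcup_{\alpha,\beta}D(W_\alpha+W_\beta),$$
where $\alpha=\beta$ is allowed. Each statement below has a *mirror image*, obtained from the map $H\mapsto-\Phi(-H)$, which reverses the order and exchanges $\pi$ with $\nu$.

**LEMMA 3.3.** *Let $H$ lie in a cell $\alpha$, let $H\prec H'$, and suppose $\overline{HH'}$ misses $D$. If the segment leaves $\alpha$ for the first time at $H_1$, then*

$$\operatorname{range}\Delta(H_1)\subseteq W_\alpha[H_1],\qquad\pi(\Delta(H_1))\ge p_\alpha, \tag{10}$$

*and $H_1$ is a limit of regular points of greater type than $H$.*

*Proof.* If $W_\alpha=\{0\}$, then (10) is clear. Otherwise use (8) on $\alpha$. Before $H_1$ the matrix $E$ is continuous, nonsingular and nondecreasing along the segment, so $-E^{-1}$ is nondecreasing. Since $U(H_1)$ has full column rank, $-E^{-1}=U^\dagger\Delta(U^\dagger)^T$ has a limit $K\succeq-E(H)^{-1}$ at $H_1$. Then $\Delta(H_1)=U(H_1)KU(H_1)^T$, which gives (10).

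Suppose the last assertion is false. By (10) and the density of regular points, $\pi(\Delta)=p_\alpha$ near $H_1$. At nearby regular points we also have $\operatorname{rank}\Delta\ge\dim W_\alpha$. Take a small ball $\mathcal B$ about $H_1$ as in Lemma 3.1, and choose $H_2\in\alpha\cap\mathcal B$ with $H_2\prec H_1$.

Let $H_0\succ H_2$ be any regular point of differentiability in $\mathcal B$. The subspace $W$ of Lemma 3.1 has dimension $\operatorname{rank}\Delta(H_0)\ge\dim W_\alpha$, and $W[Z]\subseteq W_\alpha[Z]$ for $Z$ near $H_2$. Lemma 2.5(2) gives $W=W_\alpha$.

Such points $H_0$ are dense near $H_1$, so $\operatorname{rank}\Delta\le\dim W_\alpha$ there. Choosing $H_0\succ H_1$ also gives
$$\operatorname{rank}\Delta(H_1)\ge\dim W_\alpha[H_1]=\dim W_\alpha.$$
Thus $H_1$ is regular and belongs to $\alpha$, a contradiction. □

The next lemma says that, as $H$ increases, reductions can only disappear and restorations can only appear.

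**LEMMA 3.4.** (Monotone Inertia Lemma)

1. *If $H\prec H'$ lie in cells $\alpha$ and $\beta$, then $p_\alpha\le p_\beta$ and $q_\alpha\ge q_\beta$. If both are equalities, then $\alpha=\beta$.*
2. *If $Z_-\prec Z\prec Z_+$, where $Z_\pm$ lie in one cell and $Z\notin D$, then $Z$ lies in that cell.*
3. *If $H\prec H'$ and $\overline{HH'}$ misses $D$, then all but finitely many points of the segment are regular.*

*Proof.* For the first part, let $\mathcal U$ be the open set of points lying strictly below some point of $\beta$. Take any regular point of greatest type in $\mathcal U$, and move it slightly so that it is not in $D$. By Lemma 2.5(3), it is joined to a larger point of $\beta$ by a segment missing $D$. This segment lies in $\mathcal U$, so by Lemma 3.3 it never leaves its initial cell. Hence all regular points of greatest type in $\mathcal U$ belong to $\beta$. This proves $p_\alpha\le p_\beta$ and the assertion about equality. The mirror image gives $q_\alpha\ge q_\beta$.

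For the second part, move $Z_-$ slightly so that $\overline{Z_-Z}$ misses $D$. If this segment left the cell, Lemma 3.3 would give a regular point of greater type strictly below $Z_+$. This contradicts the first part.

For the third part, let $\sigma_-(Z)$ be the maximum of $\pi(\Delta)-\nu(\Delta)$ over regular points strictly below $Z$. Let $\sigma_+(Z)$ be its minimum over regular points strictly above $Z$. For $Z\prec Z'$ the first part gives
$$\sigma_-(Z)\le\sigma_+(Z)\le\sigma_-(Z').$$
These are bounded integers, so $\sigma_-(Z)=\sigma_+(Z)$ at all but finitely many points of the segment. Such a point is regular by the first two parts. □

We now come to the main result. Matrices with no columns are allowed, with $R_S(H)=H$ when $q=0$.

**THEOREM 3.5.** (Reduction–Restoration Theorem) *Let $\Phi:\mathcal C\to\mathrm{Sym}_n$ be continuous and order-preserving, with positive semi-definite values. Suppose it has the form (4) with $p+q\le n-2$. Then there are constant matrices $S\in R^{n\times q}$ and $Y\in R^{n\times p}$ of full column rank such that, for every $H\in\mathcal C$,*

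$$\operatorname{range}(\Phi(H)-H)\subseteq\operatorname{range}[HS,Y], \tag{11}$$

$$\Phi(H)\succeq R_S(H),\qquad\text{and}\qquad x^T\Phi(H)x\le x^THx\ \text{ whenever }Y^Tx=0. \tag{12}$$

*Proof.* Let $\mathcal S_\alpha$ and $\mathcal Y_\alpha$ be the projections of $W_\alpha$ on the two factors of $R^n\times R^n$. In the notation of (8), they are the ranges of $\hat S$ and $\hat Y$.

*The extreme cells.* Choose a *top* cell on which $\pi(\Delta)-\nu(\Delta)$ is greatest, and a *bottom* cell on which it is least. We show that $\dim\mathcal S_{\rm top}\le q_{\rm top}$ and $\dim\mathcal Y_{\rm bot}\le p_{\rm bot}$. There is nothing to prove for a cell of rank zero.

Let $H_0\notin D$ lie in the top cell. By Lemma 3.4, that cell contains every $H\succ H_0$ outside $D$. Given $t>0$, we can therefore join $H_0$ to some $H\succ tI$ by an increasing segment within the cell. Then $E(H)\succeq T(H_0)+t\hat S^T\hat S$, and so

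$$\pi\big(T(H_0)+t\hat S^T\hat S\big)\le \pi(E(H))=q_{\rm top}. \tag{13}$$

For large $t$ this gives $\operatorname{rank}\hat S\le q_{\rm top}$.

On the bottom cell, compare the two Schur complements of $\begin{bmatrix}H&U\\U^T&E\end{bmatrix}$. Since $H\succ0$ and $\Phi(H)\succeq0$, the matrix
$$E-U^TH^{-1}U=T(H)+\hat S^T\hat Y+\hat Y^T\hat S-\hat Y^TH^{-1}\hat Y$$
has exactly $\nu(E)=p_{\rm bot}$ negative eigenvalues. Any $H_0\notin D$ in this cell can be joined to some $H\prec t^{-1}I$ by a decreasing segment within the cell. Thus

$$\nu\big(T(H_0)+\hat S^T\hat Y+\hat Y^T\hat S-t\hat Y^T\hat Y\big)\le p_{\rm bot}. \tag{14}$$

For large $t$ this gives $\operatorname{rank}\hat Y\le p_{\rm bot}$.

*The other cells.* Every cell is joined to the top cell by a strictly increasing segment missing $D$, and to the bottom cell by a strictly decreasing one. By Lemma 3.4(3), each segment passes through a finite chain of cells.

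Let $\beta$ and $\gamma$ be consecutive cells, with $\beta$ the lower, and let $H_1$ be the point of the segment that separates them. By (10) and its mirror image, the range of $\Delta(H_1)$ lies in $W_\beta[H_1]\cap W_\gamma[H_1]$ and has dimension at least $p_\beta+q_\gamma$. Hence
$$\dim\,(W_\beta+W_\gamma)[H_1]\le q_\beta+p_\gamma\le n-2 .$$
Since $H_1\notin D$, it follows that $\dim(W_\beta+W_\gamma)\le q_\beta+p_\gamma$. In this sum, $W_\gamma$ has codimension at most $q_\beta-q_\gamma$, and $W_\beta$ has codimension at most $p_\gamma-p_\beta$. Projection gives

$$\dim(\mathcal S_\beta+\mathcal S_\gamma)\le\dim\mathcal S_\gamma+q_\beta-q_\gamma,\qquad \dim(\mathcal Y_\beta+\mathcal Y_\gamma)\le\dim\mathcal Y_\beta+p_\gamma-p_\beta. \tag{15}$$

Induction down from the top now gives $\dim\mathcal S_\alpha\le q_\alpha$ for every cell. Induction up from the bottom gives $\dim\mathcal Y_\alpha\le p_\alpha$. Because $W_\alpha\subseteq\mathcal S_\alpha\times\mathcal Y_\alpha$ has dimension $p_\alpha+q_\alpha$, both are equalities and $W_\alpha=\mathcal S_\alpha\times\mathcal Y_\alpha$. Returning to (15), we find $\mathcal S_\gamma\subseteq\mathcal S_\beta$ and $\mathcal Y_\beta\subseteq\mathcal Y_\gamma$. Therefore $W_\alpha\subseteq\mathcal S_{\rm bot}\times\mathcal Y_{\rm top}$ for all $\alpha$.

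Choose $S$ and $Y$ of the stated sizes and of full column rank, with ranges containing $\mathcal S_{\rm bot}$ and $\mathcal Y_{\rm top}$ respectively. Then (11) holds at regular points. By continuity it holds on

$$\mathcal O:=\{H\in\mathcal C:\operatorname{rank}[HS,Y]=p+q\}, \tag{16}$$

which is dense by Lemma 2.5(1).

*Extension of (11).* We must show for all $H\in\mathcal C$ and $x\neq 0$ that

$$Hx=g,\quad Y^Tx=0,\quad S^Tg=0\quad\Longrightarrow\quad\Phi(H)x=g. \tag{17}$$

Use a basis consisting of $x/\sqrt{g^Tx}$ and a basis of $g^\perp$. After this congruence, the matrices taking $x$ to $g$ have the form $\operatorname{diag}(1,H_2)$, and $S$ and $Y$ have zero first rows. By Lemma 2.5(1) in dimension $n-1$, the members of $\mathcal O$ are dense among the positive definite matrices of this form. Continuity proves (17).

*The inequalities (12).* Suppose $Y^Tx=0$, $S^Tg=0$ and $\rho:=g^Tx>0$. Let $\Pi$ be the orthogonal projector onto $x^\perp$. For $t>0$, the matrix $G_t:=gg^T/\rho+t\Pi$ is positive definite and takes $x$ to $g$. Hence $\Phi(G_t)x=g$.

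First fix $x\in\ker Y^T$ outside $\operatorname{range}S$. We can choose $g$ so that $\rho$ is any number greater than $x^THx$. Then $H\preceq G_t$ for large $t$, so $x^T\Phi(H)x\le\rho$. Such $x$ are dense in $\ker Y^T$, and the second inequality follows.

Next fix $g\in\ker S^T$ outside $\operatorname{range}Y$. We can choose $x$ so that $\rho$ is any number greater than $g^TH^{-1}g$. Then $G_t\preceq H$ for small $t$, and Lemma 2.1 gives $\Phi(H)\succeq\Phi(G_t)\succeq gg^T/\rho$. By taking limits,
$$\Phi(H)\succeq \frac{gg^T}{g^TH^{-1}g}\qquad(0\ne g\in\ker S^T).$$
For any $z$, the vector $g=R_S(H)z$ lies in $\ker S^T$ and satisfies $g^Tz=g^TH^{-1}g=z^TR_S(H)z$. Thus $z^T\Phi(H)z\ge z^TR_S(H)z$, the case $g=0$ being trivial. □

Every rule covered by the theorem is thus a Wedderburn reduction along a fixed $S$, followed by the addition of a positive semi-definite matrix. The added matrix has its range in that of $[HS,Y]$, and its rank may be as large as $p+q$.

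The bound $n-2$ cannot be improved for any split into $p$ and $q$. Let $p+q=n-1\ge1$, let $\lambda(H)$ be the $(p+1)$st smallest eigenvalue of $H$, and take
$$\Phi(H)=\lambda(H)I.$$
This rule is continuous, order-preserving, positive definite and of the form (4). If $\lambda$ is simple with eigenvector $x$, then $\operatorname{range}\Delta(H)=x^\perp$. So (11) would force $S^Tx=0$ and $Y^Tx=0$ for every $x$. Similarly, (8) with $k=n-1$ would force $x^T(\lambda\hat S-\hat Y)=0$ for an open set of pairs $(x,\lambda)$, and hence $\hat S=\hat Y=0$. The bound in Theorem 3.2 is therefore sharp as well.

We can now list all the rules. Given $S$ and $Y$ of full column rank, call $T:\mathcal O\to\mathrm{Sym}_{p+q}$ *admissible* if it is continuous and order-preserving, $T_{11}\succeq0\succeq T_{22}$, and the matrix $E$ inverted in (5) is nonsingular.

**COROLLARY 3.6.** *Let $1\le p+q\le n-2$. A continuous map $\Phi:\mathcal C\to\mathrm{Sym}_n$ satisfies the hypotheses of Theorem 3.5 if and only if, for some $S\in R^{n\times q}$ and $Y\in R^{n\times p}$ of full column rank, it is a pointwise limit on $\mathcal O$ of maps $\Phi_T$ with $T$ admissible. If these conditions hold and $\operatorname{rank}\Delta=p+q$ on a dense set, then $\Phi=\Phi_T$ on $\mathcal O$ for a single admissible $T$.*

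*Proof.* We first prove the *if* part. For admissible $T$, consider
$$\ell(u,w):=(x+Su)^TH(x+Su)+2w^TY^Tx+\begin{bmatrix}u\\w\end{bmatrix}^TT(H)\begin{bmatrix}u\\w\end{bmatrix}.$$
This function is convex in $u$ and concave in $w$. Its unique stationary point is therefore a saddle point, and evaluation there gives
$$x^T\Phi_T(H)x=\inf_u\sup_w\ell(u,w).$$
This extends the variational formula for the shorted operator [1]. The right side is nondecreasing in $H$, and it is nonnegative because $\ell(u,0)\ge0$. The signs of the diagonal blocks of $E$ show that $E$ has inertia $(q,p)$. Hence $\Phi_T(H)-H$ has inertia $(p,q)$ on $\mathcal O$. Order preservation, semi-definiteness and the bounds $\pi(\Delta)\le p$, $\nu(\Delta)\le q$ all pass to limits, and then by continuity from $\mathcal O$ to $\mathcal C$.

Next suppose the hypotheses of Theorem 3.5 hold and $\operatorname{rank}\Delta=p+q$ on a dense set. All cells have the same inertia, and any two regular points lie strictly below a third. By Lemma 3.4 there is only one cell, namely $\mathcal O$, and its subspace is $\operatorname{range}S\times\operatorname{range}Y$. With $\hat S=[S,0]$ and $\hat Y=[0,-Y]$, formula (8) becomes (5).

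If $H\preceq H'$ in $\mathcal O$, approximate $H'$ by points $H''\succ H'$ for which $\overline{HH''}\subset\mathcal O$. This shows that $T(H)\preceq T(H')$. If $T_{22}(H_0)$ had a positive eigenvalue, the matrix in (13) would have at least $q+1$ positive eigenvalues for large $t$. In (14) the term $\hat S^T\hat Y+\hat Y^T\hat S$ has zero diagonal blocks, so a negative eigenvalue of $T_{11}(H_0)$ is excluded in the same way. Thus $T$ is admissible.

In the general case, take $S,Y$ from Theorem 3.5, and for $0<\varepsilon<1$ put
$$\Phi_\varepsilon(H):=(1-\varepsilon)\Phi(H)+\varepsilon\left(R_S(H)+YY^T\right).$$
This rule is continuous, order-preserving and positive semi-definite, and it satisfies (11). Let $H\in\mathcal O$. There is a $q$-dimensional subspace of $\ker Y^T$ on which $S^TH$ is injective, and by (12) the matrix $\Phi_\varepsilon(H)-H$ is negative definite there. Likewise it is positive definite on a $p$-dimensional subspace of $\ker S^TH$. Its inertia is thus $(p,q)$ on the dense set $\mathcal O$, so the preceding case applies. By Lemma 2.5(2) it applies with the same $S$ and $Y$. Let $\varepsilon\to0$. □

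We finally return to secant updates. The next theorem bounds only the total rank of the modification and assumes nothing about its signs.

**THEOREM 3.7.** (Secant Update Theorem) *Let $S,Y\in R^{n\times m}$, let $\Lambda=Y^TS$ be symmetric positive definite, and let $n\ge2m+2$. For a continuous map $\Phi:\mathcal C\to\mathrm{Sym}_n$ the following are equivalent:*

1. *$\Phi$ is order-preserving, and for every $H$,*
$$\Phi(H)\succeq0,\qquad\Phi(H)S=Y,\qquad\operatorname{rank}(\Phi(H)-H)\le2m.$$
2. *On the dense set $\mathcal O$ where $[HS,Y]$ has rank $2m$, we have $\Phi=\Phi_T$ with*

$$T(H)=\begin{bmatrix}\Theta(H)&\Theta(H)\\\Theta(H)&\Theta(H)-\Lambda\end{bmatrix},\qquad0\preceq\Theta(H)\preceq\Lambda, \tag{18}$$

*for a continuous, order-preserving $\Theta:\mathcal O\to\mathrm{Sym}_m$.*

*Every such update is positive definite and satisfies*

$$\Phi_B(H)\preceq\Phi(H)\preceq\Phi_D(H)\qquad(H\in\mathcal C). \tag{19}$$

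*The bounds are attained by $\Theta=0$ and $\Theta=\Lambda$.*

*Proof.* Let $U=[HS,Y]$, so that $HS-Y=U\begin{bmatrix}I\\-I\end{bmatrix}$. On $\mathcal O$, the equation $\Phi_T(H)S=Y$ is equivalent to $U^TS=E\begin{bmatrix}I\\-I\end{bmatrix}$, that is, to

$$T_{12}=T_{11},\qquad T_{22}=T_{11}-\Lambda. \tag{20}$$

Assume the second condition. If $E\begin{bmatrix}u\\w\end{bmatrix}=0$, multiplication by $[u^T,-w^T]$ gives
$$u^T(S^THS+\Theta)u+w^T(\Lambda-\Theta)w=0.$$
Hence $u=0$ and $(\Lambda-\Theta)w=0$. The first block equation then gives $\Theta w=0$, so $w=0$. Thus $T$ is admissible, and the first condition follows from Corollary 3.6, (20) and continuity. Direct inversion of $E$ shows that $\Theta=0$ gives (1) and $\Theta=\Lambda$ gives (2).

Now assume the first condition. The secant equation gives $S^T\Delta(H)S=\Lambda-S^THS$. For all sufficiently large $H$ we therefore have $\nu(\Delta)\ge m$, and so $\pi(\Delta)\le m$. For all sufficiently small $H$ we similarly have $\nu(\Delta)\le m$. By Lemma 3.4(1), both upper bounds hold at every regular point, and hence everywhere.

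Theorem 3.5 now applies with $p=q=m$ and supplies matrices $S',Y'$. For every $H$, the columns of $HS-Y=-\Delta(H)S$ lie in the range of $[HS',Y']$. By Lemma 2.5(2), we may take $S'=S$ and $Y'=Y$.

The differences between $\Phi_B(H)$, $\Phi(H)$ and $\Phi_D(H)$ annihilate $S$. Since $R^n=\operatorname{range}S\oplus\ker Y^T$, it suffices to verify (19) on $\ker Y^T$. There the quadratic forms of $\Phi_B(H)$ and $\Phi_D(H)$ are those of $R_S(H)$ and $H$, so (19) follows from (12). Positive definiteness follows from that of $\Phi_B(H)$ [5, Corollary 3.4].

On $\mathcal O$, both $\Phi_B(H)-H$ and $\Phi_D(H)-H$ have inertia $(m,m)$. By (19), so does $\Delta(H)$. Corollary 3.6 gives $\Phi=\Phi_T$ with $T$ admissible, and (20) gives (18) with $\Theta=T_{11}$. □

Consider the usual case of one secant equation, with $n\ge4$. Put $a=s^THs$ and $b=y^Ts>0$, and write $\theta$ for $\Theta$. Inverting the $2\times2$ matrix in (5) gives
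$$\Phi(H)=(1-\phi)\Phi_B(H)+\phi\,\Phi_D(H),\qquad\phi=\frac{b\theta}{a(b-\theta)+b\theta}\in[0,1].$$
This is the convex Broyden class, with a parameter that may depend on $H$.

Since $a\phi/(1-\phi)=b\theta/(b-\theta)$, the theorem also decides which choices of the parameter preserve order. A continuous rule in this class does so if and only if
$$\frac{\phi(H)}{1-\phi(H)}\,s^THs\in[0,\infty]$$
is nondecreasing in $H$ on the set where $Hs$ and $y$ are independent. Every constant $\phi\in[0,1]$ qualifies, whereas $\phi=b^2/(a^2+b^2)$ does not.

## 4. Summary and Conclusions.

In [5], rank reduction and restoration describe a given update formula. We have shown that a structure of this kind is forced on every continuous, order-preserving rule (4) with positive semi-definite values, provided $p+q\le n-2$. The update vectors are fixed, and the remaining freedom lies in a matrix of order $p+q$. When $m$ secant equations are imposed, the rank is at most $2m$ and $n\ge2m+2$, this freedom shrinks to one order-preserving matrix between $0$ and $Y^TS$. Its two extreme values give BFGS and DFP.

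These results concern the update as a function of $H$ for fixed data, and they make no assertion about the convergence of a minimization method. We have not determined whether continuity can be dropped. Also, although the dimension bounds in Theorems 3.2 and 3.5 are sharp, our example does not satisfy a secant equation. Whether Theorem 3.7 remains true for $n=2m+1$ is left open.
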